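# Thin Spherical Shells Are the Asymptotically Smallest Traps in a Continuum Model of Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Summary.** Takeuchi, Tanaka, and Kawabata modeled spatial coupling by a scalar Ginzburg–Landau equation whose boundary is held at the optimal solution. They observed numerically that a finite chain still reaches this solution when it is slightly metastable. This paper asks how much of that gain is guaranteed by the volume of a $d$-dimensional coupling region, whatever its shape. Let $d\ge2$, and let the potential have two nondegenerate wells, separated by a barrier, whose depths differ by $\delta\to+0$. We prove that the least volume of a bounded region carrying a nonuniform stationary solution between the wells is asymptotic to an explicit constant times $\delta^{1-d}\ln(1/\delta)$. Thin spherical shells attain this value, and all asymptotically smallest regions concentrate on a sphere. Convex regions need volume of order $\delta^{-d}$.

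## 1. Introduction

Spatial coupling raises the belief-propagation (BP) threshold of low-density parity-check codes and of many other systems to the point at which two wells of a potential have equal depth [1], [2]. Takeuchi, Tanaka, and Kawabata [3] explained this with a dynamical system on an interval. For a constant coupling function, they excluded pot-shaped stationary solutions when the boundary value is the unique global minimizer of the potential. Their final figure concerns a metastable boundary value. It shows that a finite chain succeeds slightly *beyond* the equal-depth point.

Multi-dimensional coupling was studied in [4], [5], and Kasai [6] recently proved decoding from a bounded seed in every dimension. The guarantees in [5], [6] concern parameters below the equal-depth point. The purpose of this paper is to determine the gain beyond that point for the *worst* region of a given volume. Equivalently, we ask for the smallest region that can trap the state.

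In one dimension the question is answered by phase-plane analysis [7]. In higher dimensions, the general estimates known to us use the first Dirichlet eigenvalue and an inscribed ball [8], [9, Props. 3.1 and 3.2]. In terms of the energy gap $\delta$, they place the least volume between a constant and $O(\delta^{-d})$. The Faber–Krahn inequality suggests that the ball should be extremal. We show that this is false by an unbounded factor as $\delta\to+0$, and we find the sharp constant and the limiting shape. The results concern the continuum model, not density evolution for a particular code.

Shells are known to beat balls for Robin eigenvalues with a large negative parameter, where the maximal mean curvature is the governing quantity [10]–[12]. Our proof borrows Almgren's convex-hull argument for surfaces of bounded mean curvature [13] (see [14] for nonsmooth sets), the normal map of Heintze and Karcher [15], and Savin's idea of measuring contact sets of phase transitions [16]. These are combined with a one-sided version of the energy conservation law used in [3].

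Section 2 specifies the potentials. Section 3 introduces the coupled system and two characteristic lengths. Section 4 states and proves the main result.

## 2. Uncoupled Systems

### 2.1 Tilted Double-Well Potential

The example in [3] is $dy/dt=-U'(y)$ with
$$U(y)=y^4/4-y^2/2-hy. \tag{1}$$
For small $|h|$ there are two stable solutions $y_-<y_+$, which represent the BP solution and the optimal solution, respectively. For $h<0$ the optimal solution is metastable, with $U(y_+)-U(y_-)\sim2|h|$.

### 2.2 General Potentials

Let $U(y;h)$ be smooth in both variables. We assume the following throughout.

- At $h=0$, there are local minimizers $y_-<y_+$ with $U''(y_\pm)>0$ and $U(y_-)=U(y_+)$, and $U(y)>U(y_+)$ for $y_-<y<y_+$.
- For their continuations $y_\pm(h)$, the gap $\delta=U(y_+;h)-U(y_-;h)$ has a nonzero derivative at $h=0$.

Further stable solutions may lie between $y_-$ and $y_+$. We use $\delta$ as the parameter and let $\delta\to+0$.

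## 3. Coupled System on a General Region

Let $D(y)>0$ be a smooth coupling function. On a bounded open set $\Omega\subset\mathbb R^d$, the model of [3] reads
$$\frac{\partial y}{\partial t}=-U'(y)-\frac12D'(y)|\nabla y|^2+\nabla\cdot(D(y)\nabla y),\qquad y=y_+\ \text{on }\partial\Omega. \tag{2}$$
It is the gradient flow of the free energy $\int_\Omega\{U(y)+D(y)|\nabla y|^2/2\}dx$. Define two lengths by
$$R=\frac{(d-1)\sigma}{\delta},\qquad L=(\xi_++\xi_-)\ln\frac1\delta, \tag{3}$$
where the constants
$$\sigma=\int_{y_-}^{y_+}\sqrt{2D(y)\{U(y)-U(y_+)\}}\,dy,\qquad \xi_\pm=\sqrt{\frac{D(y_\pm)}{U''(y_\pm)}}$$
are evaluated at $h=0$.

Intuitively, $R$ is the radius at which the surface tension of a droplet of $y_-$ balances the pressure $\delta$. The length $L$ is, to leading order, that of the shortest interval carrying a pot-shaped solution. The surface of a droplet hardly feels anything at a depth greater than $L$, so the droplet should survive when its core is removed. The main task is to prove that no other region, however irregular, does better.

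## 4. Main Result

**Definition 1.** A bounded open set $\Omega$ is called a *trap* if (2) has a stationary solution $y\in C^2(\Omega)\cap C(\overline\Omega)$ with $y_-\le y\le y_+$ and $y\not\equiv y_+$.

No regularity of $\partial\Omega$ is required. Let $|\cdot|$ denote volume, and let $\omega$ be the area of the unit sphere in $\mathbb R^d$.

**Theorem 1.** *Let $d\ge2$, let $U$ satisfy the assumptions in Section 2.2, and let $D(y)>0$ be smooth. The following hold as $\delta\to+0$.*

1. *The infimum $V(\delta)$ of the volumes of traps satisfies*
$$V(\delta)=(1+o(1))\,\omega R^{d-1}L. \tag{4}$$
*There are traps that are spherical shells of radius $(1+o(1))R$ and thickness $(1+o(1))L$.*
2. *If $\Omega_\delta$ are traps with $|\Omega_\delta|/V(\delta)\to1$, then, for suitable points $c_\delta$, the uniform distribution on $(\Omega_\delta-c_\delta)/R$ converges weakly to the uniform distribution on the unit sphere.*
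3. *The infimum of the volumes of convex traps is $(1+o(1))\,\omega R^d/d$. It is asymptotically attained by balls.*

We first explain what the theorem means for thresholds. On a smooth region, the state started from $y_-$ increases to the smallest stationary solution above $y_-$. Hence it reaches $y_+$ exactly when the region is not a trap, and (4) is the volume below which success is guaranteed for every shape.

The smallest traps cannot be detected by comparing free energies. Suppose that some profile between the wells has lower free energy than $y_+$. After the change of variables in Section 4.1, Schwarz symmetrization and minimization show that the ball of equal volume is a trap. By part 3, this requires volume of order at least $\delta^{-d}$.

**Remark 1.** For (1) with a constant $D$, we have $R\sim(d-1)\sqrt{2D}/(3|h|)$ and $L\sim\sqrt{2D}\ln(1/|h|)$. Let $h_*$ be the infimum of $|h|$ over those $h<0$ for which some region of unit volume is a trap. All lengths scale exactly as $\sqrt D$, so Theorem 1 gives
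$$h_*\sim\frac{d-1}{3}\left\{\frac{d\,\omega}{2(d-1)}(2D)^{d/2}\ln\frac1D\right\}^{1/(d-1)}\qquad(D\to0).$$
This is the worst-case counterpart of the bifurcation curve in [3, Fig. 3]. In the plane it equals $(4\pi/3)D\ln(1/D)$, whereas the worst convex region gives $\sqrt{2\pi D}/3$ asymptotically.

The rest of this section proves Theorem 1. After constructing the shells, we touch the level sets of an arbitrary solution by spheres and planes. We show that the contact points have total area at least $(2-o(1))\omega R^{d-1}$, and that each unit of this area accounts for volume $(1/2-o(1))L$.

### 4.1 Normalization

Put $\beta=\int_{y_-}^{y_+}\sqrt D$, $v=\beta^{-1}\int_y^{y_+}\sqrt D$, and $W(v)=U(y)-U(y_+)$. With lengths measured in units of $\beta$, the stationary problem becomes
$$\Delta v=W'(v),\quad 0\le v\le1\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega. \tag{5}$$
Here $W(0)=W'(0)=W'(1)=0$ and $W(1)=-\delta$. If $W_0$ denotes $W$ at $\delta=0$, then $\|W-W_0\|_{C^3}=O(\delta)$. For small $\delta$, we have $W\ge-\delta$ on $[0,1]$, and $W''$ is bounded below by a positive constant near $0$ and $1$.

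From now on $t$ denotes a level of $v$. The function $p(t)=\sqrt{2W_0(t)}$ is $t(1-t)$ times a smooth positive function. Since $\beta$ converges as $\delta\to0$, we may take
$$\sigma=\int_0^1p\,dt,\qquad L=\Big(\frac1{\mu_0}+\frac1{\mu_1}\Big)\lambda,\qquad \mu_i=\sqrt{W_0''(i)},\qquad\lambda=\ln\frac1\delta.$$
Write $A=\omega R^{d-1}$. Let $\mathcal H$ be the $(d-1)$-dimensional Hausdorff measure, and let $F^{+r}$ be the closed $r$-neighborhood of a set $F$. Positive constants $c,C$ and terms $o(1)$ depend only on $d$, $U$, and $D$, and on $\epsilon$ when such a parameter has been fixed. In particular, they are uniform over traps.

We extend a nonzero solution $v$ by zero. Kato's inequality gives $\Delta\max(v,t)\ge1_{\{v>t\}}W'(v)$ on $\mathbb R^d$ for $t>0$. Letting $t\to0$ yields $\Delta v\ge W'(v)$ in the sense of distributions.

We also use the mean value inequalities for continuous $w\ge0$, which follow by comparing spherical means with radial solutions:
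$$\Delta w\ge-Cw\ \Rightarrow\ w(x)\le C\!\int_{B_1(x)}\!w,\qquad \Delta w\le Cw\ \Rightarrow\int_{B_\rho(x)}\!w\le Ce^{C\rho}w(x). \tag{6}$$

### 4.2 Construction of Shells

Fix $\epsilon\in(0,1/2)$ and set
$$G(t)=W(t)+\epsilon\delta+\frac{(1-2\epsilon)\delta}{\sigma+\epsilon}\int_0^t(p+\epsilon),\qquad R_\epsilon=\frac{(d-1)(\sigma+\epsilon)}{(1-2\epsilon)\delta}.$$
Then $G(0)=\epsilon\delta$ and $G(1)=-\epsilon\delta$. The first zero $t_1$ of $G$ is simple, and $1-t_1\asymp\sqrt\delta$.

Let $\psi''=G'(\psi)$, $\psi(0)=t_1$, and $\psi'(0)=0$. This even function satisfies $\psi'^2=2G(\psi)$ and reaches zero at $\pm T$, where $T=\int_0^{t_1}(2G)^{-1/2}dt$. Near the two ends of this integral, respectively,
$$2G=(\mu_0^2t^2+2\epsilon\delta)\{1+O(t)+o(1)\},$$
$$2G=\mu_1^2\{(1-t)^2-(1-t_1)^2\}\{1+O(1-t)+o(1)\}.$$
Hence $2T=(1+o(1))L$.

For small $\delta$ we have $|\psi'|\le p(\psi)+\epsilon$. On the shell $R_\epsilon<|x|<R_\epsilon+2T$, the function $\underline v=\psi(|x|-R_\epsilon-T)$ therefore satisfies
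$$\Delta\underline v\ge G'(\psi)-\frac{d-1}{R_\epsilon}\{p(\psi)+\epsilon\}=W'(\underline v).$$
Thus $\underline v$ is a subsolution of (5), while $1$ is a supersolution. Monotone iteration gives a solution between them, so the shell is a trap. Extending $\underline v$ by zero shows that the ball of radius $R_\epsilon+2T$ is also a trap. Letting $\epsilon\to0$ slowly proves the upper bounds in parts 1 and 3.

### 4.3 Energy Inequality for Envelopes

Let $v$ be any nonzero solution of (5). Define
$$I=[1/\lambda,1-1/\lambda],\qquad K_t=\{v\ge t\},\qquad K=K_{1/\lambda},\qquad\varrho(z)=\operatorname{dist}(z,K).$$
The compact set $K$ is nonempty, since $W'(\max v)\le0$. We average over levels with the notation $\langle F\rangle=\int_IFp\,dt\big/\int_Ip\,dt$.

A *probe* is either a spherical function $g(x)=|x-z|$ with $\varrho=\varrho(z)\ge\lambda^3$, or a planar function $g(x)=-e\cdot x$ with $|e|=1$. Put
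$$M(r)=\max_{g=r}v,\qquad r_t=\min_{K_t}g,\qquad\eta=\delta+1/\varrho.$$
For planar probes, all reciprocals of $\varrho$ and of values of $g$ are read as zero.

A *contact point at level $t$* is a point of $K_t$ at which $g=r_t$. Where $\nabla v\ne0$, let $n=\nabla v/|\nabla v|$, and let $\kappa_i$ be the principal curvatures of the level surface, taken to be nonnegative when $K_t$ is convex. Let $k=k(t)$ be the maximum of $(d-1)^{-1}\sum\kappa_i$ over the contact points of the probe.

**Lemma 1.** *For every probe, there is an interval $(a,b)$ on which $M$ is strictly increasing and*
$$|M'^2-p(M)^2|\le C\eta,\qquad M(a)\le\eta,\qquad M(b)\ge1-C\sqrt\eta. \tag{7}$$
*For $t\in I$, we have $r_t\in(a,b)$ and $0\le r_t-r_{1/\lambda}\le C\ln\lambda$. Contact points at level $t$ satisfy $v=t$, $|\nabla v|=(1+o(1))p(t)$, and $\kappa_i\ge-1/r_t$. Furthermore,*
$$\Big\langle k+\frac1{r_t}\Big\rangle\le(1+o(1))\Big(\frac1R+\frac1\varrho\Big). \tag{8}$$

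*Proof.* Where $M>0$, it is locally a maximum of uniformly $C^2$ functions of $r$. It is therefore semiconvex: the singular part of $M''$ is nonnegative. At a maximizing point, $\nabla v=v_r\nabla g$ with $M'(r-)\le v_r\le M'(r+)$. For almost every $r$, we also have $M''\ge v_{rr}$ at all maximizing points. The Laplacian along $\{g=r\}$ is nonpositive there, so
$$M''+\frac{d-1}rM'\ge W'(M) \tag{9}$$
as measures on $\{M>0\}$.

On $\{g<r_{1/\lambda}\}$ we have $\Delta v\ge cv$. The maximum principle shows that $M$ is nondecreasing up to $r_{1/\lambda}$. For a spherical probe, comparison on balls of radius $\sqrt\varrho$ also gives $M(\varrho-\sqrt\varrho)\le Ce^{-c\sqrt\varrho}$. Let $a=\varrho-\sqrt\varrho$ if the probe is spherical and $M$ is positive there. Otherwise, let $a$ be the last zero of $M$ before $r_{1/\lambda}$. By (9), $M'$ is positive and bounded on $(a,r_{1/\lambda}]$.

Let $b=\inf\{r>r_{1/\lambda}:M'(r-)\le0\}$, which is finite since $v$ has compact support. As $M'$ can only jump upward, $M'(b-)=0$. For $t\in(M(a),M(b))$, the contact points are precisely the maximizing points at $r_t=M^{-1}(t)\in(a,b)$. They are regular points of $v$, and $\kappa_i\ge-1/r_t$ because $K_t$ misses $\{g<r_t\}$.

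At these points $\Delta v=v_{rr}-v_r\sum\kappa_i$. Consequently, the energy $E=M'^2/2-W(M)$ satisfies
$$dE\ge(d-1)\,k(M)\,M'^2dr\ge-\frac{d-1}{r}M'^2dr\quad\text{on }(a,b). \tag{10}$$
At the ends, $E(b-)\le\delta$ and $E(a+)\ge-W(M(a))\ge-o(\eta)$.

Since $\int_a^bM'^2dr\le\sup M'$, integrating (10) up to $b$ gives $(\sup M')^2\le C+C\sup M'$. Thus $M'\le C$, and integration to either end gives $|E|\le C\eta$. This proves the first bound in (7) for both one-sided derivatives. At $b$ it yields $p(M(b))\le C\sqrt\eta=o(1/\lambda)$. Since $M(b)\ge1/\lambda$, the last bound follows.

On $I$ we now have $M'=(1+O(1/\lambda))p(M)$, which gives the claims on $|\nabla v|$ and $r_t$. Finally, (7) implies $\int_a^bM'^2dr\le\sigma+o(1)$. Hence (10) gives
$$(d-1)\int_a^b\Big(k+\frac1r\Big)M'^2dr\le(1+o(1))\Big(\delta+\frac{(d-1)\sigma}{\varrho}\Big).$$
The integrand is nonnegative. Restricting it to the levels in $I$ proves (8). ∎

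### 4.4 Thickness at Contact Points

**Lemma 2.** *Let $t\in I$, and let $\Gamma$ be a compact set of contact points at level $t$ of spherical probes with $\varrho\ge R/\lambda^3$. Then*
$$|\Omega\cap\Gamma^{+\lambda^2}|\ge(1/2-o(1))\,L\,\mathcal H(\Gamma).$$

*Proof.* Let $\phi'=p(\phi)$ and $\phi(0)=1/2$, so that $\phi''=W_0'(\phi)$. We have $\phi\asymp\phi'\asymp e^{\mu_0s}$ for $s\le0$, and $1-\phi\asymp\phi'\asymp e^{-\mu_1s}$ for $s\ge0$. Fix $\epsilon\in(0,1)$ and put
$$J=\Big[-\frac{(1-\epsilon)\lambda}{2\mu_0},\frac{(1-\epsilon)\lambda}{2\mu_1}\Big].$$
This interval has length $(1-\epsilon)L/2$, and $\phi'^2\ge c\delta^{1-\epsilon}$ on it. We write $\theta$ for a quantity of the form $C\lambda^C\delta$, which may change from line to line. In particular, $\eta\le\theta$.

Take $x_0\in\Gamma$ and a corresponding probe. Let $s_0=\phi^{-1}(t)=O(\ln\lambda)$. We use coordinates $x=x_0+(s-s_0)n(x_0)+x'$, with $x'\perp n(x_0)$, and estimate $u=\phi(s)-v$.

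*Step 1: a one-sided bound.* By (7), the function $\bar s(s)=\phi^{-1}(M(r_t+s-s_0))$ satisfies
$$\bar s(s_0)=s_0,\qquad|\bar s'-1|\le C\eta/\phi'(\bar s)^2.$$
On $J^{+1}$, as long as $|\bar s-s|\le1$, integration gives $|\bar s-s|\le\theta/\phi'(s)^2=o(1)$. The argument of $M$ meanwhile stays in $(a,b)$, because $\min(M,1-M)\gg\sqrt\eta$. The estimate therefore holds on all of $J^{+1}$. For $s\in J$ and $|x'|\le\lambda$, we have $g(x)=r_t+s-s_0+O(\lambda^2/\varrho)$. Since $v\le M(g)$, we obtain
$$u\ge-\theta/\phi'(s)\qquad(s\in J,\ |x'|\le\lambda). \tag{11}$$

*Step 2: a two-sided bound near $x_0$.* We have
$$\Delta u\le W_0'(\phi)-W_0'(v)+C\delta\le C|u|+C\delta.$$
Let $B$ be the ball with center $x_0$ and radius $|s_0|+\ln\lambda$. By (11), we can choose $\theta\ge\delta$ such that $u\ge-\theta/2$ on $B$. Then $w=u+\theta$ is positive, $\Delta w\le Cw$, and $w(x_0)=\theta$. It follows from (6) that
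$$\int_B|u|\le\theta. \tag{12}$$

*Step 3: the tails.* Consider $s>0$. Choose a small $\gamma>0$ such that $c\le W_0''\le(1+\epsilon)\mu_1^2$ on $[1-\gamma,1]$, and let $\phi(S)=1-\gamma/2$. Since $W'(1-\gamma)<0$, the function $\hat v=\max(v,1-\gamma)$ satisfies $\Delta\hat v\ge W'(\hat v)$. For $s>S$, the difference $\hat u=\phi-\hat v$ has the same negative part as $u$, and
$$|u|\le\frac2\gamma|\hat u|,\qquad\Delta\hat u\le(1+\epsilon)\mu_1^2\max(\hat u,0)+C\delta.$$

The $C^2$ function $\chi(x')=(1-|x'|^2/\Lambda^2)_+^3$ satisfies $\Delta\chi\ge-C\Lambda^{-2}\chi$. Fix $\Lambda\ge6$ so large that $\Delta\chi\ge-\epsilon\mu_1^2\chi$. By (11), the average $\alpha(s)=\int\hat u\chi\,dx'$ obeys
$$\alpha''\le(1+2\epsilon)\mu_1^2\alpha+\theta e^{\mu_1s}\qquad(s\in J,\ s>S)$$
in the sense of distributions. Thus $\tilde\alpha=\alpha+C\theta e^{\mu_1s}$ satisfies $\tilde\alpha''\le(1+2\epsilon)\mu_1^2\tilde\alpha$ for a large $C$.

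By (12), $|\tilde\alpha|\le\theta$ at some $s_1\in(S,S+1)$ and some $s_2\in(S+2,S+3)$. By the minimum principle, $\tilde\alpha$ lies, to the right of $s_2$, below the solution of the corresponding equality that agrees with it at $s_1$ and $s_2$. Using (11) again, we get
$$\int_{|x'|\le3}|u|\,dx'\le\theta e^{(1+\epsilon)\mu_1s}\le C\lambda^C\delta^{\epsilon/2}\phi'(s)\qquad(s\in J,\ s\ge S+3).$$

The same argument applies to $s<0$, with $\mu_0$ and $[0,\gamma]$ in place of $\mu_1$ and $[1-\gamma,1]$. No truncation is needed there, since (11) gives $v\le\gamma$ where $\phi\le\gamma/2$.

Put $\tau=\delta^{\epsilon/3}$. Let $\mathcal C$ be the cylinder on which $|x'|\le2$ and $s\in J$ is at distance at least $1$ from the ends of $J$. Together with (12), we have shown
$$\int_{B_1(x)}|u|\le\tau\phi'(s),\qquad|B_1(x)\setminus\Omega|\le C\tau\qquad(x\in\mathcal C). \tag{13}$$
The second bound follows from the first because $u=\phi\ge c\phi'$ outside $\Omega$.

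*Step 4: counting volume without overlap.* Let $\zeta$ be a smooth radial probability density supported in $B_1(0)$. Let $\tilde\phi(s)$ be the convolution of $\phi(s)$ with $\zeta$, and put $q=\tilde\phi^{-1}(\zeta*v)$ where $0<\zeta*v<1$. The function $q$ does not depend on $x_0$.

Since $\tilde\phi'\asymp\phi'$ and $|\tilde\phi''|+|\tilde\phi'''|\le C\phi'$, (13) implies $\|q-s\|_{C^2(\mathcal C)}\le C\tau$. The flow of $\nabla q/|\nabla q|^2$ is injective and increases $q$ at unit rate. A trajectory starting on the axis of $\mathcal C$ stays within $O(\lambda\tau)$ of the axis until it reaches an end. The Jacobian of the flow along it is $1+O(\lambda\tau)$.

Now let $N=\{x_0-rn(x_0):x_0\in\Gamma,\ 0\le r\le1\}$. These segments are disjoint, since $x_0$ is the unique nearest point of $K_t$ to each point of its segment. Their normal Jacobian is $\prod(1+r\kappa_i)\ge1-o(1)$, so $|N|\ge(1-o(1))\mathcal H(\Gamma)$.

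The values of $q$ on $N$ lie in an interval of length $1+C\tau$. Hence the images of $N$ under the flow at integer multiples of $1+\epsilon$ are disjoint. At least $|J|/(1+\epsilon)-C$ of them remain in the cylinders. Their union $N'$ satisfies
$$|N'|\ge\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)\frac L2\,\mathcal H(\Gamma).$$
Cover $N'$ by unit balls centered in $N'$ with bounded overlap. They lie in $\Gamma^{+\lambda^2}$, and (13) gives $|N'|\le(1+C\tau)|\Omega\cap\Gamma^{+\lambda^2}|$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### 4.5 Area of the Contact Sets

For a compact set $Z$, let $P(Z)$ be the $\lambda^2$-neighborhood of
$$\{x\in K:\ |x-z|\le\varrho(z)+\lambda\text{ for some }z\in Z\}.$$

**Lemma 3.** *Suppose that $|\Omega|\le2AL$. If $R/\lambda\le r\le R$ and $Z\subset K^{+r}$ is compact, then*
$$\frac{|Z|}{2r}\Big(1+\frac rR\Big)^{1-d}\le\frac{|\Omega\cap P(Z)|}{L}+o(A). \tag{14}$$

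*Proof.* First take any $r\ge\lambda^3$ and a compact set $Z\subset\{\lambda^3\le\varrho\le r\}$. Let $\Gamma_t$ be the compact set of contact points at level $t$ of the probes centered in $Z$.

Each $z\in Z$ is the image of a pair $(x,r_t)\in\Gamma_t\times[0,r+C\ln\lambda]$ under the map $(x,s)\mapsto x-sn(x)$. At this pair the Jacobian is $\prod(1+r_t\kappa_i)\le(1+r_tk)^{d-1}$, since the factors are nonnegative. The area formula gives
$$(r+C\ln\lambda)\,\mathcal H(\Gamma_t)\ge\int_Z(1+r_tk)^{1-d}dz.$$
By (8), $\langle1+r_tk\rangle\le(1+o(1))(1+r/R)$ for each $z$. Jensen's inequality yields
$$\langle\mathcal H(\Gamma_t)\rangle\ge(1-o(1))\frac{|Z|}r\Big(1+\frac rR\Big)^{1-d}. \tag{15}$$

Since $|\nabla v|\le C$ on $\Gamma_t$, the coarea formula bounds the left-hand side by $C|\Omega|$. Also, (6) gives $|\Omega\cap B_1(x)|\ge c/\lambda$ for $x\in K$, and hence $|K^{+\lambda^3}|\le C\lambda^{3d+1}|\Omega|$ by a covering argument. Taking $r=R/\lambda^3$ in (15), we find
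$$|K^{+R/\lambda^3}|\le C(R/\lambda^3+\lambda^{3d+1})|\Omega|\le CRA/\lambda^2.$$

For $r$ and $Z$ as in the lemma, we may therefore remove $\{\varrho<R/\lambda^3\}$ from $Z$ at a cost of $o(A)$ in (14). Lemma 2 then applies to every $\Gamma_t$, and $\Gamma_t^{+\lambda^2}\subset P(Z)$. Combining it with (15) proves (14). ∎

Planar probes supply a large set $Z$ to which Lemma 3 can be applied.

**Lemma 4.** *There are a compact convex set $X$ and a compact subset $\Sigma$ of the boundary of $Q=X^{+(R/d+\lambda/2)}$ such that*
$$K\subset Q,\qquad\Sigma\subset K^{+\lambda},\qquad\mathcal H(\Sigma)\ge(1-o(1))A.$$
*Moreover, $|\operatorname{conv}K|\ge(1-o(1))\omega R^d/d$.*

*Proof.* Let $Q_t=\operatorname{conv}K_t$, and let $f_t$ be its support function. By Lemma 1, $|f_t-f_{t'}|\le C\ln\lambda$ on the unit sphere for $t,t'\in I$.

The contact points of planar probes form the set $\Sigma_t=K_t\cap\partial Q_t$. The Gauss map $-n$ sends $\Sigma_t$ onto the unit sphere, with Jacobian $\prod\kappa_i\le k^{d-1}$. The area formula, (8), and Jensen's inequality give
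$$\Big\langle\int_{\Sigma_t}w(-n)\,d\mathcal H\Big\rangle\ge(1-o(1))R^{d-1}\int_{|e|=1}w\,d\mathcal H \tag{16}$$
for every continuous $w\ge0$.

At a contact point $x$ in direction $e$, we have $0\le\kappa_i\le(d-1)k$. Thus, for $0<\rho<1/((d-1)k)$, the internally tangent ball of radius $\rho$ lies in $K_t$ near $x$. It follows that
$$f_t(\xi)-\rho|\xi|\ge(x-\rho e)\cdot\xi$$
for $\xi$ near $e$, with equality at $e$. By (8) and Jensen's inequality, $\langle1/((d-1)k)\rangle\ge R/d$ for small $\delta$.

Apply Fatou's lemma to the nonnegative second differences of $f_t$. It shows that $\langle f_t\rangle(\xi)-(R/d)|\xi|$ has nonnegative lower second symmetric derivatives along every line that avoids the origin. This continuous, positively homogeneous function is therefore convex, and so it is the support function of a compact convex set $X$. With $Q$ as stated, $Q_t\subset Q\subset Q_t^{+\lambda}$ for all $t\in I$.

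By (16) with $w=1$, some level has $\mathcal H(\Sigma_t)\ge(1-o(1))A$. The nearest-point projection from $\partial Q$ to $\partial Q_t$ is onto, is $1$-Lipschitz, and moves points by at most $\lambda$. We take $\Sigma$ to be the preimage of $\Sigma_t$.

For the last claim, place the origin in $Q_{1-1/\lambda}$ and use $w=f_{1-1/\lambda}\le f_t$ in (16). The left-hand side is at most $\langle d|Q_t|\rangle\le d|\operatorname{conv}K|$. Let $\rho$ be the radius of the ball with volume $|\operatorname{conv}K|$. Urysohn's inequality [17] states that the spherical mean of $f_{1/\lambda}$ is at least $\rho$. Hence
$$\rho^d\ge(1-o(1))R^{d-1}(\rho-C\ln\lambda).$$
Since $\operatorname{conv}K\supset X^{+R/d}$, we have $\rho\ge R/d$. It follows that $\rho\ge(1-o(1))R$. ∎

### 4.6 Proof of Theorem 1

*Part 3.* A convex trap contains $\operatorname{conv}K$. The claim follows from Lemma 4 and Section 4.2.

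*Part 1.* We may assume $|\Omega|\le2AL$. Consider the map along normals from a parallel surface of $\partial Q$, at distance $r<R/d$, to $\partial Q$. It is $1$-Lipschitz from outside. From inside it is $(1-dr/R)^{-1}$-Lipschitz, by monotonicity of the normal cone of $X$. The coarea formula therefore gives
$$|F^{+r}|\ge2r(1-dr/R)^{d-1}\mathcal H(F) \tag{17}$$
for compact $F\subset\partial Q$.

For compact $F\subset\Sigma$, apply Lemma 3 with $Z=F^{+R/\lambda}$ and $r=R/\lambda+\lambda$. Together with (17), this yields
$$\mathcal H(F)\le\frac{|\Omega\cap F^{+3R/\lambda}|}{L}+o(A). \tag{18}$$
Taking $F=\Sigma$ gives $|\Omega|\ge(1-o(1))AL$. Together with Section 4.2, this proves part 1.

*Part 2.* It suffices to prove the claim along a subsequence of any sequence $\delta\to0$. Translate so that $0\in\Sigma$. Let $\mathfrak m_\delta$ be the uniform measure on $\Omega_\delta/R$ with total mass $|\Omega_\delta|/(LR^{d-1})$, and let $\mathfrak n_\delta$ be $\mathcal H$ restricted to $\Sigma/R$.

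By (18), $\mathfrak n_\delta(F)\le\mathfrak m_\delta(F^{+3/\lambda})+o(1)$ uniformly over closed sets $F$. Both total masses thus tend to $\omega$. Taking complements shows that the Prokhorov distance between the two measures tends to zero.

Pass to a subsequence along which they converge vaguely to a common limit $\mathfrak m$, and along which $K/R$ and $Q/R$ converge locally to closed sets $K_\infty$ and $Q_\infty$. The set $Q_\infty$ is the $1/d$-neighborhood of a closed convex set, so its boundary is $C^1$. Also, $0\in K_\infty\cap\partial Q_\infty$. The surface measures of the convex sets converge locally, because gradients of convergent convex functions converge boundedly almost everywhere. Hence
$$\mathfrak m\le\mathcal H|_{\partial Q_\infty}. \tag{19}$$

Let $0<r\le1$, and let $Z\subset\{\operatorname{dist}(\cdot,K_\infty)<r\}$ be compact. Write $\Pi(Z)$ for the set of all nearest points in $K_\infty$ to points of $Z$. Every neighborhood of $\Pi(Z)$ eventually contains $P(RZ)/R$, so (14) implies
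$$|Z|\le2r(1+r)^{d-1}\,\mathfrak m(\Pi(Z)). \tag{20}$$
Taking $Z=\overline{B_{r/2}(x)}$ gives $\mathfrak m(\overline{B_r(x)})\ge cr^{d-1}$ for $x\in K_\infty$. Since $\mathfrak m$ is finite, $K_\infty$ is compact. By (19), it lies in $\partial Q_\infty$.

We next show that $K_\infty$ has no edge. Let $Y$ be the set of points $z$ with $0<\operatorname{dist}(z,K_\infty)<1$ such that $z-x$ is not normal to $\partial Q_\infty$ at any nearest point $x\in K_\infty$. This set is open. For such $z$ and $x$, the open ball $B_{|z-x|}(z)$ misses $K_\infty$ and covers asymptotically half of $\partial Q_\infty$ near $x$. Thus $x$ is not a density point of $K_\infty$ in $\partial Q_\infty$. The Lebesgue density theorem, (19), and (20) give $|Y|=0$, so $Y$ is empty.

No point on a normal line at a distance in $(0,1/d)$ from its foot belongs to $\partial Q_\infty$. It follows that $K_\infty$ is open in $\partial Q_\infty$. For $d\ge2$, the boundary of an unbounded convex set has no compact component, and that of a convex body is connected. Therefore $Q_\infty$ is bounded and $K_\infty=\partial Q_\infty$.

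By convexity, $Q/R$ now converges in the Hausdorff metric. No mass escapes, so $\mathfrak m(\mathbb R^d)=\omega$, and Lemma 4 gives $|Q_\infty|\ge\omega/d$. Applying (20) to neighborhoods of $\partial Q_\infty$ and letting $r\to0$, we obtain $\mathcal H(\partial Q_\infty)\le\omega$. By the equality case of the isoperimetric inequality, $Q_\infty$ is a unit ball. Both sides of (19) then have mass $\omega$, so they are equal. Vague convergence without loss of mass is weak convergence, which proves part 2. ∎

Is a shell exactly optimal for a fixed small $\delta$? Theorem 1 does not decide this, since it does not see modifications of vanishing relative volume. The corresponding question for density evolution with a finite coupling window is also left open.
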